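# P-COMPLETENESS OF POLYNOMIALLY CONDITIONED NONLINEAR SYSTEMS AND OF SEMIDEFINITE PROGRAMS AT INVERSE-POLYNOMIAL ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract**—For every fixed $\delta>0$, we prove that it is P-complete to solve approximately an explicit analytic system of $n$ nonlinear equations whose Jacobian is everywhere symmetric positive definite, with condition number at most $n^\delta$. It is also P-complete to approximate the semidefinite relaxation of Max-Cut, or the Lovász number, of an unweighted graph on $n$ vertices with relative error $n^{-\delta}$. The reduction turns a circuit of size $s$ and depth $T$ into a graph of polynomial size with relative gap $T^{-2}s^{-o(1)}$.

For smooth systems that are given by parallel programs and satisfy Altman's convergence condition, no algorithm with polynomially many processors improves on the iteration bound of steepest descent by a power, unless every circuit can be evaluated faster than its depth by a power, up to subpolynomial factors.

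## 1. INTRODUCTION

Altman [1] solves a system $P(x)=0$ by steepest descent under the hypothesis

$$\|P'(x)^{\mathrm T}P(x)\|\ge c\,\|P(x)\|, \tag{1}$$

and shows that one iteration takes logarithmic parallel time. This leaves open the parallel time of the whole computation. For smooth $P$ the known iteration bound grows as a power of $1/c$ [2]. For linear systems, parallel matrix inversion removes this dependence [3]. We show that nothing similar is possible for nonlinear systems unless $\mathsf P=\mathsf{NC}$, even when $P$ is the gradient of an analytic, strongly convex function.

The proof also applies to two standard semidefinite programs: the Max-Cut relaxation [4] and the Lovász number [5]. Both are P-complete at relative error $n^{-\delta}$. Moreover, reaching relative error $\epsilon$ in parallel time $\epsilon^{-1/2+\delta}n^{o(1)}$, with polynomially many processors, would speed up all deep circuits. Known parallel methods for programs of this kind take a power of $1/\epsilon$ (e.g. see Refs [6, 7]) or a power of $n$ [8].

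Linear programming is P-hard [9], also in approximate form [10]. In the usual gate-by-gate encoding, however, a violation of the constraints can double at every layer, so that exact or exponentially accurate feasibility is needed. The closest earlier work is on refereed games [11] and no-signaling proofs [12], applied to linear programming in Ref. [13]. Those methods control the growth of errors, but they give programs of quasi-polynomial size. They yield neither hardness under $\mathsf{NC}$ reductions nor a power of $1/\epsilon$. We know of no earlier reduction with both polynomial size and inverse-polynomial gap. The lower bounds of Refs [14–17] concern oracles, and do not apply to an algorithm that can read the system.

We encode the computation by low-degree tables, as in Ref. [18], and fingerprint each table along a walk on an expander, as in Refs [19, 20]. The new step is to show that the inverse-polynomial error of this fingerprint has a sum-of-squares proof of polynomial size and small weight. The passage to graphs adapts Refs [21, 22].

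## 2. DESCRIPTION OF THE REDUCTION

A computation is *in* $\mathsf{NC}$ if it takes polylogarithmic time on a PRAM with polynomially many processors. All reductions are in $\mathsf{NC}$.

Let $G$ be a simple graph with $n$ vertices, $e(G)$ edges and adjacency matrix $A$. The Max-Cut relaxation is

$$\operatorname{sdp}(G)=\max_{\|z_i\|=1}\ \sum_{\{i,j\}\in G}\tfrac12\bigl(1-\langle z_i,z_j\rangle\bigr). \tag{2}$$

The Lovász number is

$$\vartheta(G)=\max\sum_i\|w_i\|^2, \tag{3}$$

where $w_0$ is a unit vector, $\langle w_0,w_i\rangle=\|w_i\|^2$ for every vertex $i$, and adjacent vertices have orthogonal vectors. It lies between the independence number and the clique cover number. Both quantities are additive over disjoint unions and can be approximated in polynomial time [23].

Our nonlinear system is

$$P(x)=\operatorname{diag}\phi(\operatorname{Diag}x-\beta A)+\beta^{-2}x-\mathbf 1=0,\qquad \phi(t)=\tfrac12\bigl(t+\sqrt{t^2+4}\,\bigr). \tag{4}$$

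Here $\beta$ is a positive integer, $\phi$ acts as a matrix function, $\operatorname{Diag}x$ is the diagonal matrix with diagonal $x$, and $\operatorname{diag}$ extracts the diagonal.

We start from a circuit of NAND gates with constant inputs, of size $s$ and depth at most $T\le s$. Inputs count as gates of depth one. Finding the output is P-complete [24]. We assume throughout that $s$ is large.

*The tables.* Put

$$h=\lceil\sqrt{\log s}\,\rceil,\qquad d=\lceil\log s/\log h\rceil,\qquad r=2h\log_2q,$$

where $q$ is a power of $4$ with $12dh\le q<48dh$. Then $q^d=s^{O(1)}$ and $2^r=s^{o(1)}$. Let $\mathbb F$ be the field with $q$ elements, and fix $H\subset\mathbb F$ with $|H|=h$. Index the gates by $H^d$, adding constant gates if necessary.

Begin with $c_0=0$ and update all gates simultaneously. The update has the form

$$c_{t+1}(u)=\gamma(u)+\sum_{u',u''\in H^d}\omega(u,u',u'')\,c_t(u')c_t(u''), \tag{5}$$

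where $\gamma$ and $\omega$ are read from the circuit. The vector $c_T$ holds the true gate values. Extend $c_t,\gamma,\omega$ to polynomials of degree less than $h$ in each variable. Then equation (5) holds for all $u\in\mathbb F^d$.

We perform each update in $2d+2$ stages: form the summand on $\mathbb F^{3d}$, sum out its last $2d$ variables one at a time, and add $\gamma$. This gives polynomials

$$S_0=0,\ S_1,\dots,S_D\quad\text{on }\mathbb F^{3d},\qquad D=(2d+2)T,$$

of degree less than $2h$ in each variable. Each entry $S_j(u)$ is a function, computable in $\mathsf{NC}$, of the entries of $S_{j-1}$ on a set $\Gamma(j,u)$ of at most $h$ points. One entry of $S_D$ is the output.

Let $\xi$ be a vector over $\mathbb F_2$ that lists the coefficients of $D+1$ arbitrary polynomials $S_j^\xi$ with these degree bounds. Let $\xi^*$ correspond to the true tables. The bits of each entry $S_j^\xi(u)$ are linear forms in $\xi$.

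We use the following *tests*. The indicator $E_{j,u}(\xi)$ equals $1$ when $S^\xi_j(u)$ violates its defining rule; for $j=0$ the rule is $S_0(u)=0$. The indicator $E_{\rm out}(\xi)$ equals $1$ when the output entry differs from $1$. Each test depends on at most $r$ linear forms. In the analysis only, we also use

$$N_{j,u}(\xi)=\mathbf 1\bigl[S_j^\xi(u)\ne S_j(u)\bigr].$$

A bar denotes an average, for example $\bar N_j=\operatorname{avg}_uN_{j,u}$.

*Certificates.* For a linear form $a$, put $\chi_a(\xi)=(-1)^{a(\xi)}$. Every real function has a unique expansion $f=\sum_a\hat f(a)\chi_a$. A *certificate* for $f$ is a positive semidefinite matrix $Z$ such that

$$f=\sum_{a,b}Z_{ab}\,\chi_{a+b}. \tag{6}$$

A *majorant* is a list of polynomially many pairs $(a,b)$ with positive weights, such that the weights attached to $(a,b)$ add up to at least $|Z_{ab}|$.

We write $f\succeq g$ *with weight* $\Lambda$ if $f-g$ has a certificate with a majorant of total weight at most $\Lambda$, and the majorant can be computed from the circuit in $\mathsf{NC}$. The matrix $Z$ may depend on $\xi^*$, and is never computed.

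*Remark 2.1*

The indicator of a set $\{\xi:a_i(\xi)=\alpha_i,\ i\le l\}$ is an average of $2^l$ signed characters, and only the signs depend on the $\alpha_i$. Call a function *simple* if it is a linear combination of polynomially many such indicators, with $l=O(\log s)$ and coefficients of total absolute value $O(1)$. The forms and coefficients must be computable in $\mathsf{NC}$, but the $\alpha_i$ need not be. Three rules follow.

(i) If $g_1,g_2,\dots$ are simple and $B$ is a known positive semidefinite matrix of polynomial order, then $\sum B_{ij}g_ig_j\succeq0$ with weight $O(\sum|B_{ij}|)$. Indeed, take $Z=\sum B_{ij}\hat g_i\hat g_j^{\mathrm T}$. This covers the square of a simple function, and hence every simple function with values in $\{0,1\}$.

(ii) A function of $r$ known linear forms, with values in a known interval $[0,C]$, is $\succeq0$ with weight $C2^r$. Indeed, it is a combination of at most $2^r$ indicators with coefficients in $[0,C]$.

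(iii) Weights add under sums and multiply under products. For a product, take the tensor product of the certificates and merge equal characters. Products will be nested only a bounded number of times, so all lists have polynomial length.

*The fingerprints.* Let $V=\mathbb F^{3d}\times\mathbb F$, whose size is a perfect square. On any square number of vertices there is an explicit $8$-regular Margulis–Gabber–Galil graph, whose nontrivial eigenvalues have modulus at most $5\sqrt2$ [25]. Let $W$ be the ninth power of its transition matrix on $V$. Then $W$ is symmetric and has bounded degree, and $W^2$ has norm at most $1/8$ on vectors of mean zero.

Fix a table $j$. For $v=(u,\alpha)\in V$, define

$$I_v(\xi)=\mathbf 1\bigl[\operatorname{Tr}\bigl(\alpha\,(S^\xi_j(u)-S_j(u))\bigr)=0\bigr],$$

where $\operatorname{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$. Thus $1-\bar I=\frac12\bar N_j$. Put

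$$f^0_v=I_v,\qquad f^{i+1}_v=I_v\,(Wf^i)_v,\qquad p_j=\operatorname{avg}_v\,(f^k_v)^2. \tag{7}$$

Here $k=O(\log s)$ is chosen so that $\theta=(7/8)^k$ satisfies

$$\bigl((k+1)hD+1\bigr)\theta\le\tfrac12. \tag{8}$$

The function $p_j$ is the average of $\prod I_v$ over walks with $2k+1$ vertices. There are polynomially many walks, so all functions in formula (7) are simple. By rule (i), $0\preceq p_j\preceq1$ with weight $O(1)$.

*Lemma 2.1*

For every $j$ and $u$, we have $N_{j,u}\,p_j\preceq\theta$ with weight $s^{o(1)}$.

*Proof.* We omit the index $j$, and put $\lambda=1-2h/q$. A nonzero polynomial of degree less than $2h$ has fewer than $2h$ roots. Hence, for each axis-parallel line $\ell$ and each $u'\in\ell$,

$$\operatorname{avg}_{u''\in\ell}N_{u''}-\lambda N_{u'}\ge0.$$

The left side depends only on the $r$ bits that describe the restriction of $S^\xi$ to $\ell$, so rule (ii) applies. Starting at $u$, average over the $3d$ coordinates one after another. Since $\lambda^{3d}\ge\frac12$, we obtain $\bar N\succeq\frac12N_u$, that is,

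$$1-\bar I-\tfrac14N_u\succeq0, \tag{9}$$

with weight $O(d\,2^r)$.

Fix $i<k$, and put $g_v=N_uf^i_v$ and $\Phi_i=\operatorname{avg}_vg_v^2$. Note that $N_ug_v=I_vg_v=g_v$. Therefore,

$$\begin{aligned}
\tfrac34\Phi_i-\bar I\,\Phi_i&=\bigl(1-\bar I-\tfrac14N_u\bigr)\Phi_i,\\
\bar I\,\Phi_i-\bar g^2&=\tfrac12\operatorname{avg}_{v,v'}\,(I_vg_{v'}-I_{v'}g_v)^2,\\
\bar g^2+\tfrac18\Phi_i-\operatorname{avg}_v(Wg)_v^2&=|V|^{-1}\,g^{\mathrm T}\bigl(J+\tfrac18\mathrm{Id}-W^2\bigr)g,\\
\operatorname{avg}_v(Wg)_v^2-\Phi_{i+1}&=\operatorname{avg}_v\bigl((1-I_v)(Wg)_v\bigr)^2,
\end{aligned} \tag{10}$$

where all entries of $J$ equal $1/|V|$.

The first right side is $\succeq0$ with weight $O(d\,2^r)$, by relation (9). The other three are $\succeq0$ with weight $O(1)$, by rule (i). In the third, the matrix is positive semidefinite by the choice of $W$, and each of its rows has absolute sum at most $3$.

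Adding the four identities gives $\Phi_{i+1}\preceq\frac78\Phi_i$. Finally, $\Phi_0=\operatorname{avg}_vN_uI_v\preceq1$ and $\Phi_k=N_up$. The total weight is $O(kd\,2^r)$. □

*Lemma 2.2*

Put $\mathcal E=E_{\rm out}+(k+1)\sum_{j=0}^D\bar E_j$. If the circuit outputs $0$, then

$$\mathcal E\succeq\tfrac12\quad\text{with weight }Ts^{o(1)}. \tag{11}$$

The majorant can be computed without knowing the output.

*Proof.* For indicators $I_1,\dots,I_{2k+1}$ along a walk,

$$\sum_i(1-I_i)-\Bigl(1-\prod_iI_i\Bigr)=\sum_i(1-I_i)\Bigl(1-\prod_{l<i}I_l\Bigr)\succeq0.$$

Each vertex of a random walk is uniformly distributed. Averaging over walks therefore gives $1-p_j\preceq(k+1)\bar N_j$.

A wrong entry either violates its rule or has a wrong predecessor. By rule (ii),

$$N_{j,u}\preceq E_{j,u}+\sum_{u'\in\Gamma(j,u)}N_{j-1,u'}.$$

For $j\ge1$, these relations and Lemma 2.1 give

$$p_{j-1}-p_j\preceq p_{j-1}(1-p_j)\preceq(k+1)\,p_{j-1}\bar N_j\preceq(k+1)(\bar E_j+h\theta). \tag{12}$$

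The first step uses $p_j(1-p_{j-1})\succeq0$, and the last also uses $(1-p_{j-1})\bar E_j\succeq0$. For $j=0$ we have $1-p_0\preceq(k+1)\bar E_0$.

Let $u$ be the output position. Its true value is $0$, so $1\preceq E_{\rm out}+N_{D,u}$. Multiplying by $p_D$ gives $p_D\preceq E_{\rm out}+\theta$.

Each of these $D+2$ relations has weight $s^{o(1)}$. Their sum, with condition (8), is relation (11). The majorants supplied by Remark 2.1 depend only on the forms and coefficients used, and not on $\xi^*$. □

For numbers $y_a$ indexed by linear forms, write $y(f)=\sum_a\hat f(a)y_a$.

*Lemma 2.3*

One can compute in $\mathsf{NC}$ a number $\Lambda=Ts^{o(1)}$ and a list of $M=s^{O(1)}$ items, each a pair $(a,b)$ or a test $E$, with the following properties.

(a) If the circuit outputs $1$, every test vanishes at $\xi^*$.

(b) If it outputs $0$, then for all vectors $z_a$ and all numbers $y_a$ with $y_0=1$,

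$$\sum_{\text{pairs}}\bigl|\langle z_a,z_b\rangle-y_{a+b}\bigr|+\sum_{\text{tests}}|y(E)|\ge M/\Lambda. \tag{13}$$

*Proof.* Take the pairs of the majorant in Lemma 2.2 with their weights, and the tests with their coefficients in $\mathcal E$. Let $L$ be the number of these objects. List an object of weight $w$ exactly $\lceil Lw\rceil$ times. Then $M\le LTs^{o(1)}$, and (a) is clear.

For (b), apply the linear functional $y$ to the certificate. Since $\sum Z_{ab}\langle z_a,z_b\rangle\ge0$,

$$y(\mathcal E)-\tfrac12=\sum Z_{ab}\,y_{a+b}\ge-\sum|Z_{ab}|\,\bigl|\langle z_a,z_b\rangle-y_{a+b}\bigr|.$$

Hence the left side of inequality (13) is at least $L/2$. □

*Theorem 2.1*

From a circuit of size $s$ and depth at most $T$, one can compute in $\mathsf{NC}$ simple unweighted graphs $G_1,G_2$ of size $s^{O(1)}$, thresholds $Q_1,Q_2$, and a number $\epsilon=T^{-2}s^{-o(1)}$, such that:

(a) if the circuit outputs $1$, then $\vartheta(G_1)=Q_1$ and $\operatorname{sdp}(G_2)\ge Q_2$;

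(b) if it outputs $0$, then $\vartheta(G_1)\le(1-\epsilon)Q_1$ and $\operatorname{sdp}(G_2)\le Q_2-\epsilon\,e(G_2)$.

*Proof.* **The graph $G_1$.** For item $i$ of Lemma 2.3, let $U_i$ be the span of its linear forms. The vertices are the pairs $(i,\alpha)$, where $\alpha:U_i\to\mathbb F_2$ is linear. If item $i$ is a test, we omit the assignments $\alpha$ that violate it. Join $(i,\alpha)$ and $(j,\alpha')$ when they disagree on $U_i\cap U_j$. Put $Q_1=M$.

The graph is covered by $M$ cliques. If the output is $1$, the restrictions of $\xi^*$ form an independent set of size $M$, so $\vartheta(G_1)=M$.

Suppose the output is $0$, and take optimal vectors in formula (3). Put

$$\eta_i=\Bigl\|w_0-\sum_\alpha w_{i,\alpha}\Bigr\|,\qquad z^i_a=\sum_\alpha(-1)^{\alpha(a)}w_{i,\alpha}\quad(a\in U_i).$$

Then $\eta_i^2=1-\sum_\alpha\|w_{i,\alpha}\|^2$. Hence $\|z_a^i\|\le1$ and $\sum_i\eta_i^2=M-\vartheta(G_1)$.

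Let $a\in U_i\cap U_j$. Among the vertices of these two items, all those with $\alpha(a)=0$ are adjacent to all those with $\alpha(a)=1$. By orthogonality,

$$\|z^i_a-z^j_a\|=\|z^i_0-z^j_0\|\le\eta_i+\eta_j.$$

For $a\ne0$, let $z_a=z_a^j$, where $j$ minimizes $\eta_j$ subject to $a\in U_j$. Put $z_0=w_0$ and $y_a=\langle w_0,z_a\rangle$. Then $\|z_a-z^i_a\|\le2\eta_i$ whenever $a\in U_i$.

For a pair, $\langle z^i_a,z^i_b\rangle=\langle w_0,z^i_{a+b}\rangle$, so its term in inequality (13) is at most $6\eta_i$. For a test, $\sum_a\hat E(a)z^i_a=0$, so its term is at most $2^{r+1}\eta_i$. The Cauchy–Schwarz inequality now gives

$$M-\vartheta(G_1)\ge M\,(2^{r+1}\Lambda)^{-2}.$$

**A weighted graph.** Introduce a unit vector $z_a$ for each $a\in\bigcup_iU_i$, and put $y_a=\langle z_0,z_a\rangle$. For each pair item and all signs $\sigma,\tau$, introduce a further unit vector $z'$, and define the *residual* $\rho=2z'-2t_{\sigma\tau}$, where

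$$t_{\sigma\tau}=\tfrac12\bigl(z_0-\sigma z_a-\tau z_b-\sigma\tau z_{a+b}\bigr).$$

For each test, define the residual $\rho=2^r\sum_a\hat E(a)z_a$. Every residual is a sum of at most $4^r$ signed unit vectors.

If the output is $1$, take the scalars $z_a=\chi_a(\xi^*)$. Then each $t_{\sigma\tau}$ is $\pm1$, and all residuals can be made zero.

For arbitrary unit vectors, $\bigl|\|t_{\sigma\tau}\|^2-1\bigr|\le\frac32\|\rho\|$ and

$$\sum_{\sigma,\tau}\sigma\tau\,\|t_{\sigma\tau}\|^2=2\bigl(\langle z_a,z_b\rangle-y_{a+b}\bigr).$$

For a test, $|y(E)|\le\|\rho\|$. Thus, if the output is $0$, inequality (13) gives $\sum\|\rho\|\ge M/\Lambda$.

Replace each occurrence of a term $-z$ by a new unit vector $z''$, and add the residual $z+z''$. Both conclusions persist, the second by the triangle inequality. There are now $Ms^{o(1)}$ residuals, and all their coefficients are nonnegative integers. Number all the unit vectors $z_1,z_2,\dots$ and expand the squares. This gives

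$$\sum_{i<j}w_{ij}\,\tfrac12\bigl(1-\langle z_i,z_j\rangle\bigr)=Q-\tfrac14\sum\|\rho\|^2, \tag{14}$$

with a computable constant $Q$ and nonnegative integers $w_{ij}$ of total $w\le Ms^{o(1)}$. If the output is $1$, some cut has weight $Q$. If it is $0$, the Cauchy–Schwarz inequality bounds expression (14) by $Q-\epsilon'w$, where $\epsilon'=T^{-2}s^{-o(1)}$.

**The graph $G_2$.** Choose a prime $\ell\ge\max(w,\epsilon'^{-2})$ of polynomial size. Replace each vertex $i$ by a copy of $\mathbb F_\ell^2$. For $i<j$, join $(i,a,b)$ to $(j,a',b')$ when

$$b+b'-aa'\in\{0,\dots,w_{ij}-1\}.$$

Then $e(G_2)=w\ell^3$. A cut of weight $Q$ gives a cut of size $Q_2=Q\ell^3$.

For one residue, the incidence matrix $B$ between two copies is $\ell$-regular. The matrix $BB^{\mathrm T}$ has diagonal entries $\ell$, entries $1$ between points with different first coordinates, and zeros elsewhere. Hence $B$ has norm at most $\sqrt\ell$ on vectors of mean zero.

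Given unit vectors on $G_2$, let $\bar z_i$ be their average over copy $i$. The mean inner product over the edges between copies $i$ and $j$ is then within $\ell^{-1/2}$ of $\langle\bar z_i,\bar z_j\rangle$. Adding mutually orthogonal components makes the $\bar z_i$ unit vectors without changing these inner products. So, if the output is $0$,

$$\operatorname{sdp}(G_2)\le\ell^3\bigl(Q-\epsilon'w+\tfrac12w\ell^{-1/2}\bigr)\le Q_2-\tfrac12\epsilon'e(G_2).$$

Take for $\epsilon$ the smaller of the two gaps. □

We now return to system (4).

*Lemma 2.4*

The Jacobian of system (4) is symmetric and $\frac14$-Lipschitz, and its eigenvalues lie in $[\beta^{-2},2]$. In particular, condition (1) holds everywhere with $c=\beta^{-2}$. If $n\ge2$, $\beta\ge4n$ and $\|P(x)\|\le1/\beta$, then

$$\Bigl|\operatorname{sdp}(G)-\frac{e(G)}2+\frac1{4\beta}\sum_ix_i\Bigr|\le\frac{5n^3}{\beta}. \tag{15}$$

*Proof.* Put $Y=\operatorname{Diag}x-\beta A$ and $X=\phi(Y)$. In an eigenbasis of $Y$, the derivative of the matrix function $\phi$ multiplies entries by divided differences of $\phi$. These lie in $(0,1)$, which proves the symmetry and the eigenvalue bounds.

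The function $\phi''(t)=2(t^2+4)^{-3/2}$ is a mixture of Gaussians. It is therefore the Fourier transform of a positive measure of mass $\frac14$. The second derivative of $Y\mapsto e^{i\zeta Y}$ has norm at most $\zeta^2$ in the Frobenius norm, and the Lipschitz bound follows.

The matrix $X$ is positive definite, and

$$X^{-1}=X-Y,\qquad X_{ii}=1-\beta^{-2}x_i+P_i(x). \tag{16}$$

Thus $x_i=Y_{ii}\le X_{ii}$, which gives $x_i\le\frac54$. Suppose that the smallest coordinate $x_i$ is negative. Then $X_{ii}\ge\frac34$ and $X_{jj}\le2X_{ii}$ for all $j$, so $|X_{ij}|\le2X_{ii}$. The $(i,i)$ entry of $XY=X^2-\mathrm{Id}$ gives $x_iX_{ii}\ge-1-2\beta nX_{ii}$. Consequently, for all $j$,

$$|x_j|\le3\beta n,\qquad |X_{jj}-1|\le\tau:=4n/\beta.$$

Let $\nu$ be the minimum of $\operatorname{tr}(AX')$ over positive semidefinite $X'$ with unit diagonal. Then $\operatorname{sdp}(G)=e(G)/2-\nu/4$. Pairing the first identity in (16) with an optimal $X'$ gives

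$$\beta\nu\ge\sum_ix_i-2n^2.$$

Pairing it with $X$ gives

$$\beta\operatorname{tr}(AX)\le n+\sum_ix_i+3\beta n^2\tau.$$

The matrix $X/(1+\tau)$ becomes feasible after adding a nonnegative diagonal. Hence $\nu\le\operatorname{tr}(AX)+n^2\tau$. Together these give $|\nu-\sum_ix_i/\beta|\le17n^3/\beta$, which implies estimate (15). □

*Theorem 2.2*

Fix $\delta>0$. Given a graph on $n$ vertices and a positive integer $\beta$ with $2\beta^2\le n^\delta$, the problem of finding $x$ with $\|P(x)\|\le1$ in system (4) is solvable in polynomial time and is P-hard.

*Proof.* By Lemma 2.4, the step $x:=x-\frac12P(x)$ multiplies $\|P(x)\|$ by at most $1-\frac12\beta^{-2}$. It is a contraction, so it tolerates inverse-polynomial rounding errors. Each step needs the square root of one polynomially conditioned matrix, which can be approximated in $\mathsf{NC}$. This proves the first assertion.

For hardness, take $G_2$ from Theorem 2.1. After passing to disjoint copies, we may assume $\epsilon\,e(G_2)\ge1$. Let $n_0$ be its number of vertices, and put $\beta=20n_0^3$.

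Now take at least $4\beta^2$ disjoint copies of $G_2$, and enough that $2\beta^2\le n^\delta$. System (4) splits into one block for each copy. If $\|P(x)\|\le1$, at least three quarters of the blocks have residual at most $1/\beta$. By estimate (15), each of these determines $\operatorname{sdp}(G_2)$ to within $\frac14$. The median estimate therefore determines the output of the circuit. □

## 3. PARALLEL COMPUTATION

All algorithms in this section use polynomially many processors.

*Theorem 3.1*

Fix $0<\delta<\frac12$. The following statements hold both for $\operatorname{sdp}(G)$ and for $\vartheta(G)$, on simple unweighted graphs with $n$ vertices.

(a) Approximation with relative error $n^{-\delta}$ is P-complete.

(b) Suppose relative error $\epsilon$ can be achieved in parallel time $\epsilon^{-1/2+\delta}n^{o(1)}$ for all $\epsilon\ge1/n$. Then every circuit of size $s$ and depth $T$ can be evaluated in parallel time $T^{1-2\delta}s^{o(1)}$.

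*Proof.* Since $\operatorname{sdp}(G_2)\le e(G_2)$, relative error $\epsilon/3$ separates the two cases of Theorem 2.1 for either graph. Disjoint copies preserve the relative gap, and polynomially many copies make $n^{-\delta}\le\epsilon/3$. This proves (a). Substituting $\epsilon=T^{-2}s^{-o(1)}$ proves (b). □

We next obtain sharp exponents, for systems given by a parallel program instead of formula (4). Suppose that condition (1) holds, that $\|P'\|\le b_1$, and that $P'$ is $b_2$-Lipschitz. Steepest descent from $x_0$ halves the residual in $O(K)$ iterations [2], where

$$K=\bigl(b_1^2+b_2\|P(x_0)\|\bigr)/c^2. \tag{17}$$

If instead $P'$ is symmetric with eigenvalues in $[\mu,\kappa\mu]$, accelerated descent needs $O(\sqrt\kappa\log2\kappa)$ iterations [26].

The functions below adapt the oracle constructions of Refs [14, 15]; a single equation is used in this way in Ref. [17]. We replace their hidden random directions by codewords that a parallel program can recognize.

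Put $R=s^3$ and $\varrho=16R^2$, and choose a prime $\ell>4\varrho^3s$ of polynomial size. Identify a word $g\in\{0,1\}^s$ with a polynomial of degree less than $s$ over $\mathbb F_\ell$. Let $u(g)\in\mathbb R^{\ell^2}$ be the indicator of its graph, scaled to unit length.

*Lemma 3.1*

Given $x$ with $\|x\|\le R$, one can compute in $\mathsf{NC}$ a list containing every $g$ with $|\langle u(g),x\rangle|\ge\frac12$.

*Proof.* We use Sudan's method [27]. At most $\varrho\ell$ coordinates of $x$ have modulus at least $1/(4\sqrt\ell)$. By the Cauchy–Schwarz inequality, the graph of $g$ contains at least $\ell/\varrho$ of the corresponding points.

Counting monomials shows that some nonzero polynomial $F(t,t')$ vanishes at all these points, with degree less than $\ell/(2\varrho)$ in $t$ and at most $2\varrho^2$ in $t'$. Linear algebra finds one in $\mathsf{NC}$ [28]. The polynomial $F(t,g(t))$ has degree less than $\ell/\varrho$, so it is zero.

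Since $2\varrho^2<\ell$, some derivative $F_1=\partial_{t'}^{\,i}F$ has $g$ as a simple root. The nonzero polynomial $\partial_{t'}F_1(t,g(t))$ has degree less than $\ell$, so it is nonzero at some $t_0\in\mathbb F_\ell$. Try all $i$, $t_0$ and values $g(t_0)$ in parallel. For the right choice, Newton's iteration on power series recovers $g$ in $O(\log s)$ steps. □

*Theorem 3.2*

From a circuit of size $s$ and depth $T$, one can construct in $\mathsf{NC}$ a system of each of the following kinds, in $s^{O(1)}$ unknowns.

(a) A single equation that satisfies condition (1) everywhere, with $K=O(T)$ and $|P(0)|/c=O(T)$ for $x_0=0$. Its target is $|P(x)|\le\frac12|P(0)|$.

(b) A system with symmetric positive definite Jacobian, $\kappa=O(T^2)$ and $\|P(0)\|\le5T$. Its target is $\|P(x)\|\le1/(3T)$.

Each system has a zero in the ball $\|x\|\le R$, and comes with an $\mathsf{NC}$ program that evaluates $P$ and $P'$ on this ball to any polynomial number of digits. From any point of the ball that meets the target, the output of the circuit can be found in $\mathsf{NC}$.

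*Proof.* Let $g_t$ list the true values of the gates of depth at most $t$, with zeros elsewhere. In $\mathsf{NC}$ one can check whether a given word equals $g_t$, and compute $g_1,\dots,g_{t+1}$ from $g_t$. Divide $x$ into blocks $x^{(t)}$, and put $y_t=\langle u(g_t),x^{(t)}\rangle$.

For (a), use $T'=4T+4$ blocks and put $y_0=1$. Fix nondecreasing $C^2$ piecewise polynomials, with bounded first and second derivatives, such that:

- $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$;
- $1\le\Phi\le2$, and $\Phi'\ge c_0>0$ on $[-2,2]$;
- $\Theta=0$ on $(-\infty,1]$ and $\Theta'=1$ on $[2,\infty)$.

Define

$$F=\Theta(y_{T'})+\sum_{t=1}^{T'}\bigl[\Psi(y_{t-1})\Phi(y_t)-\Theta(-y_t)\bigr],\qquad P=\frac{T'-F}{\sqrt{T'}}. \tag{18}$$

Every term of $F$ is nondecreasing in every $y_t$. Let $t$ be the first index with $y_t<1$, or $t=T'$ if there is none. Then $\Psi(y_{t-1})=1$, so $\partial F/\partial y_t\ge\min(c_0,1)$. Hence condition (1) holds with $c$ of order $T^{-1/2}$.

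The partial derivatives of $F$ are bounded, and its Hessian in $y$ is tridiagonal with bounded entries. Thus $b_1=O(1)$, $b_2=O(T^{-1/2})$ and $K=O(T)$. There is a zero on the segment from $y=0$ to $y=\mathbf1$.

At a point meeting the target, $F\ge T'/2=2T+2$. If $|y_t|<\frac12$ for all $t\ge T$, then $F\le2T$. Hence some block with $t\ge T$ reveals $g_t$ through Lemma 3.1.

For (b), use $T$ blocks and put $y_0=5T$ and $\mu=1/(13T^2)$. Fix an even $C^2$ piecewise polynomial $\Omega$ that vanishes on $[-1,1]$, with $0\le\Omega''\le1$ and $\Omega(t)\ge\frac12(|t|-2)_+^2$. Define

$$F=\tfrac12\mu\|x\|^2+\sum_{t=1}^T\Omega(y_{t-1}-y_t),\qquad P=\nabla F. \tag{19}$$

The eigenvalues of $P'$ lie in $[\mu,\mu+4]$, and $\|P(0)\|=\Omega'(5T)\le5T$. The point $x^{(t)}=5T\,u(g_t)$ has $F\le T$, so the minimizer lies in the ball.

At a point meeting the target, $F\le T+\|P\|^2/(2\mu)<2T$. If $y_T\le T$, then convexity of $\Omega$ gives $F\ge T\,\Omega(4)\ge2T$. Hence $y_T>T$, and the last block reveals $g_T$.

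It remains to evaluate the systems. Apply Lemma 3.1 to every block and check all candidates. Let $j$ be the largest index for which $g_j$ is found, or $j=0$ if there is none. Then $|y_t|<\frac12$ for all $t>j$. In formulas (18) and (19), every term that involves some $y_t$ with $t>j+1$ vanishes together with its derivatives. The remaining terms need only $x$ and $g_1,\dots,g_{j+1}$. □

*Remark 3.1*

Suppose that, on these classes, a parallel algorithm halves the residual within the given ball in time $K^{1-\delta}s^{o(1)}$, or meets target (b) in time $\kappa^{(1-\delta)/2}s^{o(1)}$. By Theorem 3.2, it evaluates every circuit in time $T^{1-\delta}s^{o(1)}$. This holds even if the algorithm inspects the program and inverts Jacobians.

## 4. CONCLUDING REMARKS

A Newton step can be computed in $\mathsf{NC}$. Theorem 2.2 therefore shows that, unless $\mathsf P=\mathsf{NC}$, no combination of polylogarithmically many parallel start-up steps and Newton steps solves all polynomially conditioned systems.

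The reductions are unconditional, but the resulting time bounds depend on the stated assumptions about circuit evaluation. Our equations take polylogarithmic parallel time to evaluate, whereas Ref. [1] assumes constant time. We do not claim that the exponent $\frac12$ in Theorem 3.1 is optimal.

We have not proved the analogue of Theorem 3.1(a) for linear programs. The second and third identities in (10) use positive semidefiniteness, and we know of no replacement for them by polynomially many linear inequalities.
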